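\documentclass[a4paper,11pt,onecolumn]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\sm}[1]{\langle #1\rangle}

\begin{document}

\title{The Throughput--Delay Trade-off of Multiuser Scheduling with Unknown Channel/Estimator Statistics:\\ A Duality with Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
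A base station that serves $N$ users from inaccurate channel estimates must learn how the estimates relate to the channels while its queues build up. We determine the cost of this learning for an arbitrary known class of candidate statistics, in a single-hop downlink with i.i.d.\ channels, bounded i.i.d.\ arrivals and ACK/NACK feedback. Let $\Reg(T)$ be the minimax regret of maximizing a \emph{fixed} weighted sum of the users' throughputs, a problem with no queues in it. We prove that the best worst-case backlog at distance $\eps$ from the boundary of the stability region is $\sup_T\{\Reg(T)-\eps T\}$. This holds up to an additive $1/\eps$, factors polynomial in $N$ in both the backlog and $\eps$, and a polylogarithmic factor. The last factor is absent for power laws: regret $\Theta(T^\alpha)$ with $1/2<\alpha<1$ gives backlog $\Theta(\eps^{-\alpha/(1-\alpha)})$. When the regret is sublinear, one policy attains the bound in every slot without knowing $\eps$, uses finitely many learning slots, and has limiting backlog $O(1/\eps)$. As an application, we find the trade-off explicitly for independent users with equally spaced or continuous rates, when only the marginal statistics of the estimators are known.
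\end{abstract}

\section{Introduction}

Maximum-weight scheduling (\cite{TE}) stabilizes a wireless downlink whenever this is possible, provided that the scheduler can evaluate the expected service of each decision. With imperfect channel state information, that evaluation requires the joint statistics of the channels and their estimates. These usually have to be learned from the outcomes of past transmissions, and packets accumulate in the meantime.

In \cite{OMES}, Ouyang, Murugesan, Eryilmaz and Shroff study this problem when only the marginal statistics of the estimators are known. Their policy explores in a fraction $\gamma$ of the slots and supports a fraction $1-\gamma$ of the stability region. Their simulations point to a general trade-off between the throughput that is supported and the delay suffered before learning converges, and they leave its analysis open. We ask what this trade-off is for the best policy, whatever the scheduler's prior knowledge may be.

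Later work answers the question for particular models. In \cite{KSJS} and \cite{SSM}, the authors compare a queue that learns the best of finitely many servers with an informed queue. In \cite{FLW}, the authors show that with $K$ servers and capacity slack $\eps$, the transient cost of learning is of order $K/\eps$ up to a logarithm. They also obtain $\widetilde O(1/\eps)$ bounds for networks with finitely many servers. In \cite{WAN}, the authors consider one link with a continuum of rates. They prove a lower bound $\Omega(\eps^{-2})$ on the backlog and, for unknown $\eps$, an upper bound $O(\eps^{-3}\log^{3.5}(1/\eps))$. Service rates that depend parametrically on a context are studied in \cite{BL}. In each of these works, the queueing analysis is built around a learning rule for the model at hand.

The closest general result that we know concerns a scalar reward and no queues. In \cite{FMZ}, the authors turn any bandit algorithm with regret $\widetilde O(T^\alpha)$, $\alpha<1$, into one whose expected total shortfall below a strictly attainable target is bounded. They replay an action drawn from the algorithm's history, monitor it, and restart if it fails. We borrow this pattern. It does not suffice for several users, because the target is then a vector and the queue weights change in every slot. The reductions between approachability and regret (\cite{ABH}; see \cite{WX} for queues) need a good response to each new weight vector. In \cite{MBDDS}, such responses come from a fixed-reward solver, but no backlog is charged while the solver explores.

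We show that, for every class of statistics, the multiuser queueing problem is essentially as hard as learning with fixed weights, and no harder. Our contributions are as follows.
\begin{itemize}
\item We build a scheduler from arbitrary fixed-weight learners (Proposition~\ref{prop:ach}). Its backlog in every slot is controlled by the conjugate $\sup_T\{\Reg(T)-\eps T\}$ of their regret. The main idea is that whenever a learner unbalances the queues, a reweighting of its own past decisions cuts down the set of queue directions that the scheduler cannot yet serve.
\item We prove a converse (Proposition~\ref{prop:conv}). Any family of schedulers with small backlog can be turned into a learner with small regret. This is so even if the schedulers are told the arrival rates and the slack.
\item Together these determine the trade-off, up to an additive $1/\eps$, factors polynomial in $N$, and a polylogarithmic factor that is absent under regular growth (Corollary~\ref{cor:dual}). We evaluate it under the prior knowledge assumed in \cite{OMES}, for equally spaced or continuous rates (Proposition~\ref{prop:marg}).
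\end{itemize}
All results assume i.i.d.\ channels and bounded i.i.d.\ arrivals. We do not optimize the dependence on $N$.

Section 2 gives the model. Section 3 presents the policy and Section 4 the converse. Section 5 derives the trade-off, and Section 6 concludes.

\section{System Model}

A base station keeps one queue for each of $N$ users. In slot $t$, user $i$ has a channel state $C_i[t]\in\cS\subseteq[0,1]$ and an estimate $\widehat C_i[t]$, which may take values in any measurable space. The pairs of vectors $(C[t],\widehat C[t])$ are i.i.d.\ over time with law $P$. The scheduler knows only that $P$ belongs to a given class $\cP$. We impose no condition on $\cP$.

After seeing the estimates, the scheduler either idles or sends to one user $i$ at a rate $r\in\cS$. The service vector $S[t]$ then has $i$th coordinate $r\,\one(r\le C_i[t])$ and is zero elsewhere. Equivalently, at the start of the slot the scheduler commits to a \emph{rule} $a_t$, which maps estimate vectors to decisions. The rule may depend measurably on the past and on private randomness. Dummy data may be sent, and $S[t]$ is observed at the end of the slot. The queues start from $Q[1]=0$ and obey
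\[
Q[t+1]=(Q[t]-S[t])^++A[t].
\]
The arrival vectors $A[t]\ge0$ are observed, i.i.d.\ with mean $\lambda$, and independent of the channels and estimates. We assume $\|A[t]\|\le1$, where $\|\cdot\|$ is the Euclidean norm. We write $\cU$ for the closed unit ball of $\mathbb R^N$, $\cW=\{w\in\cU:w\ge0\}$, $e_i$ for the coordinate vectors and $\one$ for the all-ones vector.

Let $\mu(a)$ be the mean service vector of rule $a$ under $P$. The stability region $\Lambda$ is the closed convex hull of these vectors, as in \cite{OMES}. Put $h(w)=\sup_a w\cdot\mu(a)$. The arrivals have \emph{slack} $\eps$ under $P$ if some $\nu\in\Lambda$ satisfies $\nu_i\ge\lambda_i+\eps$ for every $i$ with $\lambda_i>0$. For example, if each user alone can be served at mean rate at least $g_0$, then every $\lambda\in(1-\gamma)\Lambda$ has slack $\gamma g_0/N$.

We measure delay by backlog. The \emph{throughput--delay trade-off} of $\cP$ is
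\begin{equation}\label{eq:B}
B(\eps)=\sup_{\text{arrival law}}\ \inf_{\text{policy}}\ \sup_{P\in\cP:\ \text{slack }\eps}\ \sup_{T\ge1}\ \frac1T\sum_{t=1}^T E\|Q[t]\|_1 ,
\end{equation}
where an empty supremum is zero. The supremum over $T$ captures the delay before convergence, as in \cite{FLW,WAN}. The policy in \eqref{eq:B} may know $\eps$ and the arrival law. Our policy will know neither.

Now remove the queues and fix $w\in\cW$. A \emph{learner} knows $w$ and $T$, chooses rules, and observes the estimates and the service. The minimax regret and its conjugate are
\[
\Reg(T)=\sup_{w\in\cW}\ \inf_{\text{learner}}\ \sup_{P\in\cP}\ E\sum_{t=1}^T\big(h(w)-w\cdot\mu(a_t)\big),
\qquad
G(\eps)=\sup_{T\ge0}\big\{\Reg(T)-\eps T\big\}.
\]
Both $B$ and $G$ are nonincreasing, may be infinite, and vanish for $\eps\ge1$. For such a function $g$, put
\[
g_+(\eps)=g(\eps)+\frac1\eps,\qquad \sm g(\eps)=\frac1\eps+\sum_{k\ge0}(k+1)^3g(2^k\eps).
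\]
Throughout, $\Gamma\ge1$ denotes a number that depends only on $N$ and is bounded by a fixed polynomial in $N$. It may increase from one occurrence to the next.

\section{From Regret to Backlog}

\subsection{Illustration of the Difficulty}

Take two users whose channels always equal one, and give them equal weights. A learner that always serves the first user has zero regret, yet the second queue grows linearly. A regret guarantee controls one linear function of the service vector and says nothing about the others.

One could freeze the queue weights for a frame of $L$ slots, with $\Reg(L)$ of order $\eps L$, and start a new learner in each frame. The usual drift argument then bounds the backlog by order $L/\eps$, whereas we are aiming for order $\eps L$. One could also keep a separate learner for each weight in an $\eps$-net, but this takes order $\eps^{-(N-1)}$ learners.

Our policy keeps a library of randomized rules, each certified for a half-space of queue directions. A learner is used only in slots where no certificate applies. The directions without a certificate are enclosed in an ellipsoid, which shrinks whenever the learner unbalances the queues.

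\subsection{Joint Learning--Scheduling Policy}

Put $\theta=1/(4N)$ and $\kappa=4N^{3/2}$. For an ellipsoid $\cE=c+F\cU$ with $F$ invertible, call the $2N$ points $c\pm\theta Fe_i$ its \emph{probes}, and call $c+\kappa^{-1}F\cU$ its \emph{core}. The core lies in the convex hull of the probes. We use the shallow-cut step of the ellipsoid method (\cite{GLS}).

\begin{lemma}\label{lem:cut}
If $x$ is a probe of $\cE$ and $d\ne0$, then $\cE\cap\{z:d\cdot(z-x)\le\theta\|F^\top d\|\}$ lies in an ellipsoid of volume at most $e^{-1/(24N)}\vol(\cE)$.
\end{lemma}

\begin{proof}
After an affine change of variables, the set lies in $\{z\in\cU:z_1\le a\}$ with $a=1/(2N)$. On it, $\|z\|^2+\sigma(z_1+1)(z_1-a)\le1$ for $\sigma=1/(3N)$. Completing the square shows that this inequality defines an ellipsoid whose squared volume, relative to $\cU$, is at most
\[
\frac{(1+\sigma a+\sigma^2/4)^N}{1+\sigma}\le e^{-\sigma/2+3N\sigma^2/4}=e^{-1/(12N)}.\qedhere
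\]
\end{proof}

To \emph{cut with $d$} means to replace $\cE$ by this ellipsoid. A \emph{rounding loop} examines the probes in turn, starting with $c+\theta Fe_1$. Each probe is either accepted or produces a cut. After a cut, the loop starts again on the new ellipsoid. It ends when all probes of one ellipsoid have been accepted.

The policy works in \emph{runs}. Each run has a precision $\vartheta\in\{1,\frac12,\frac14,\dots\}$ and goes through stages $k=k_{\max},\dots,1,0$, where $k_{\max}$ is the least $k\ge0$ with $8^k\vartheta\ge1$. Put $n_0=2N(1+\lceil24N^2\ln(48\kappa)\rceil)$ and $p=1/(80n_0)$. We assume $G(p)<\infty$, since otherwise Proposition~\ref{prop:ach} claims nothing. Stage $k$ uses the parameters
\begin{equation}\label{eq:par}
\delta=8^k\vartheta,\qquad p_k=\frac{p}{(k+1)^2},\qquad L=\Big\lceil\frac{G_+(2^kp\vartheta)}{p_k\delta}\Big\rceil,\qquad b=\delta L .
\end{equation}
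When a run is abandoned, the next one begins with the queues as they are. The first run has $\vartheta=1$. Let
\[
\Phi(\vartheta)=\sum_{k\ge0}(k+1)^2G_+(2^kp\vartheta).
\]
Precision $\vartheta$ is used for $\lceil\log_2(\Phi(\vartheta/2)/\Phi(\vartheta))\rceil$ runs and is then halved. This number is at least one and may be infinite. Write $y[t]=S[t]-A[t]$.

\medskip\noindent
\fbox{\parbox{0.96\linewidth}{
\textbf{One run of policy $\Pi$}

\smallskip
\emph{(1) Stages.} Start with an empty library and $\cE=\cU$. Each stage performs one rounding loop and passes $\cE$ and the library to the next stage. At a probe $x\notin\cW$, cut at once with a $d\neq0$ such that $d\cdot(z-x)\le0$ for all $z\in\cW$. At a probe $x\in\cW$, open the test described below. Abandon the run if a stage needs more than $n_0$ probes.

\smallskip
\emph{(2) Scheduling.} A library entry consists of a randomized rule, a vector $m$ and numbers $\rho,b$. It \emph{covers} a unit vector $u$ if $u\cdot m>4\rho$. If $Q[t]=0$, idle. Otherwise let $u[t]=Q[t]/\|Q[t]\|$, and play the oldest entry that covers $u[t]$. If there is none, the slot is a \emph{learning slot} and goes to the open test. If there is no open test because all stages have ended, abandon the run and give the slot to the next run.

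\smallskip
\emph{(3) Audit.} After the $n$th play of an entry, abandon the run if the sum of $y[t]-m$ over those $n$ plays has norm greater than $2\rho n+b$.
}}

\medskip\noindent
\fbox{\parbox{0.96\linewidth}{
\textbf{Test at a probe $x\in\cW$ of $\cE=c+F\cU$}

\smallskip
Start a fresh learner for weight $x$ and horizon $L$, with worst-case regret at most $\Reg(L)+1$. It chooses the rule in the slots of this test and sees only those slots. In each of them, write $u[t]=c+F\xi[t]$ and set
\[
\omega^0_t=1,\qquad \omega^i_t=(1+\xi_i[t])/2\quad(i=1,\dots,N).
\]
Keep the sums $Z^i=\sum_t\omega^i_ty[t]$ and $n^i=\sum_t\omega^i_t$ over the slots of the test, for $i=0,\dots,N$. After each slot, close the test by the first of these cases that applies, if any.

\smallskip
\emph{(T1)} If $x\cdot Z^i<-2b$ for some $i$, abandon the run.

\smallskip
\emph{(T2)} If $x\cdot Z^i\ge4b$ or $\|F^\top Z^i\|\ge6b/\theta$ for some $i$, cut with $d=Z^i$. Add an entry that draws the rule $a_t$ with probability $\omega^i_t/n^i$, afresh at each play. It has $m=Z^i/n^i$, $\rho=b/n^i$ and the current $b$.

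\smallskip
\emph{(T3)} If the test has used $L$ slots, accept $x$.
}}

\medskip
We show in Appendix A that $u[t]\in\cE$ in every learning slot, so all $\omega^i_t$ lie in $[0,1]$. For each $L$ the learners can be taken from a finite list, because moving the weight by $\eta$ changes the regret by at most $2\eta L$. The policy depends on $\cP$ only.

\begin{proposition}\label{prop:ach}
For every class $\cP$, the following holds under $\Pi$. If $P\in\cP$, the arrivals have slack $\eps\in(0,1]$ under $P$, and $G(\eps/\Gamma)<\infty$, then
\[
\sup_{t\ge1}E\|Q[t]\|_1\le\Gamma\,\sm G(\eps/\Gamma),\qquad \limsup_{t\to\infty}E\|Q[t]\|_1\le\frac\Gamma\eps .
\]
Moreover, the expected total number of learning slots is at most $\Gamma\,\sm G(\eps/\Gamma)/\eps$. In particular, $B(\eps)\le\Gamma\,\sm G(\eps/\Gamma)$.
\end{proposition}

\textit{Proof Outline:} The effect of a test on $\|Q\|$ is governed by $\sum_tu[t]\cdot y[t]$. This is a linear function of $Z^0,\dots,Z^N$, and the stopping rules keep it $O(N^2b)$. The learner's regret is a sum of nonnegative terms, so its guarantee in direction $x$ survives every reweighting of its slots by numbers in $[0,1]$. Hence a large $F^\top Z^i$ gives both a shallow cut and a valid certificate. A volume argument bounds the number of cuts per stage independently of $\eps$. After the last stage of a sufficiently precise run, every queue direction is covered. Appendix A has the full proof.

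\section{From Backlog to Regret}

A scheduler only has to keep up with the arrivals, and the fact that they have slack tells it something about $P$. The next result shows that this does not make its task much easier than maximizing throughput.

\begin{proposition}\label{prop:conv}
For every class $\cP$ and every $\eps>0$, $G(\eps)\le\Gamma\,\sm B(\eps/\Gamma)$.
\end{proposition}

\textit{Proof Outline:} The learner feeds artificial arrivals to a scheduler and checks whether it keeps up. This is an approximate membership test for $\Lambda$. A test is cheap in regret only near the optimum of the weighted throughput, so the search is confined to a shrinking cap of the region. We maintain an ellipsoidal approximation of the cap, which lets us halve its depth with polynomially many tests. The learner finally serves the best arrival vector it has found, and falls back on earlier ones if that fails. Appendix B has the full proof.

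\medskip
Neither proposition uses the restriction to one transmission per slot or the form of the feedback. Both hold for any single-hop interference model with $S[t]\ge0$ and $\|S[t]\|\le1$, and any feedback that includes $S[t]$.

\section{Throughput--Delay Trade-off}

\subsection{Arbitrary Prior Knowledge}

Write $g\preceq f$ if there is a constant $c\ge1$ with $g(c\eps)\le cf(\eps)$ for all $\eps>0$. Write $g\asymp f$ if also $f\preceq g$. Call a finite function $f$ \emph{regular} if $\eps f(\eps)$ is nonincreasing and at least one.

\begin{corollary}\label{cor:dual}
For every class $\cP$:
\begin{itemize}
\item[(i)] For $\eps\le1$, $B_+(\eps)\le\Gamma\log_2^4(2\Gamma/\eps)\,G_+(\eps/\Gamma)$. The same holds with $B$ and $G$ exchanged.
\item[(ii)] $B(\eps)$ is finite for all $\eps>0$ if and only if $\Reg(T)=o(T)$.
\item[(iii)] If $f$ is regular, then $B_+\preceq f$ if and only if $G_+\preceq f$, and $B_+\asymp f$ if and only if $G_+\asymp f$.
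\end{itemize}
\end{corollary}

\textit{Proof Outline:} The sum in $\sm g$ has logarithmically many nonzero terms, and under a regular upper bound they decay geometrically. See Appendix C.

\medskip
Taking $f(\eps)=\eps^{-1}+\eps^{-\alpha/(1-\alpha)}$ in (iii) gives, for fixed $N$ and $1/2<\alpha<1$,
\[
\Reg(T)=\Theta(T^\alpha)\quad\Longrightarrow\quad B(\eps)=\Theta\big(\eps^{-\alpha/(1-\alpha)}\big)\quad\text{as }\eps\to0 .
\]
For such classes, no policy avoids the trade-off suggested by the simulations of \cite{OMES}. By Proposition~\ref{prop:ach} the extra cost is transient, since the limiting backlog is $O(1/\eps)$.

\subsection{Known Estimator Marginals}

We now take the prior knowledge of \cite{OMES}. The users are independent, the estimate of user $i$ has a known law $\pi_i$ on a countable set, and the law of $C_i$ given $\widehat C_i$ is arbitrary. Let $\cS=\{0,1/K,\dots,1\}$, or $\cS=[0,1]$ with $K=\infty$. Define, for real $T\ge0$,
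\[
\psi(n)=\min\{n,\ n^{2/3},\ \sqrt{Kn}\},\qquad V(T)=\max_i\sum_{\hat c}\psi\big(\pi_i(\hat c)T\big).
\]

\begin{proposition}\label{prop:marg}
For this class, if $K\ge2$ or $N\ge2$, then
\[
B_+(\eps)\asymp\frac1\eps+\sup_{T\ge0}\{V(T)-\eps T\}.
\]
The constants are polynomial in $N$ and do not depend on $K$ or on the laws $\pi_i$. Policy $\Pi$ attains the upper bound.
\end{proposition}

\textit{Proof Outline:} By Corollary~\ref{cor:dual}, it suffices to show that $\Reg(T)$ is of order $V(T)$. This follows from standard bandit arguments and involves no queues. See Appendix D.

\medskip
If each estimate is uniform on $M$ values, the trade-off is of order $M\min\{K,1/\eps\}/\eps$ for small $\eps$. With $N=M=1$ and $K=\infty$, this gives $O(\eps^{-2})$ without knowledge of $\eps$, matching the lower bound of \cite{WAN}.

For general marginals, the number of estimate values is replaced by the exponential of a smoothed R\'enyi entropy,
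\[
M_\alpha(\eps)=\max_i\ \inf_{\mathcal A:\ \pi_i(\mathcal A)\ge1-\eps}\Big(\sum_{\hat c\in\mathcal A}\pi_i(\hat c)^\alpha\Big)^{1/(1-\alpha)} .
\]
Appendix D shows that
\begin{equation}\label{eq:renyi}
B_+(\eps)\asymp\frac{1+M_{1/2}(\eps)}{\eps}\quad(K\text{ finite}),\qquad
B_+(\eps)\asymp\frac1\eps+\frac{M_{2/3}(\eps)}{\eps^2}\quad(K=\infty),
\end{equation}
where the constants in the first relation also depend on $K$.

The ON-OFF case $K=1$ shows that the multiuser problem does not reduce to single links. One user alone has nothing to learn, since it is optimal always to transmit. With two users the scheduler must learn which estimates deserve the slot, and the cost in \eqref{eq:renyi} can be arbitrarily large.

\section{Conclusion}

For single-hop scheduling with i.i.d.\ channels and bounded i.i.d.\ arrivals, we showed that the worst-case backlog and the conjugate of the fixed-weight minimax regret determine each other, to the accuracy stated in Corollary~\ref{cor:dual}. Upper and lower bounds on regret for any class of channel/estimator statistics therefore carry over to multiuser queues. The best dependence on $N$, and the best logarithmic factor for classes without regular growth, remain open.

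\appendix
\appendixpage

\section{Proof of Proposition \ref{prop:ach}}

We first record some consequences of \eqref{eq:par}. Put $\eta=2^kp\vartheta$. Since $(k+1)^2\le4^k$ and $\delta<8$, we have $\eta\le p_k\delta<1$. Hence $\Reg(L)+1\le G_+(\eta)+\eta L$, and $G_+(\eta)/p_k\ge1/(p_k^2\delta)\ge8>\delta$. It follows that
\begin{equation}\label{eq:facts}
\Reg(L)+1\le2p_kb,\qquad \delta b\ge p_k^{-2},\qquad b\ge8,\qquad \sum_{\text{stages of a run}}b\le\frac{2\Phi(\vartheta)}{p}.
\end{equation}

Next, a cut in (T2) keeps every $z\in\cE$ with $z\cdot d\le4b$. Indeed, either $x\cdot d\ge4b$, or $x\cdot d\ge-2b$ and $\theta\|F^\top d\|\ge6b$. In both cases $d\cdot(z-x)\le\theta\|F^\top d\|$. The new entry covers exactly the unit vectors with $u\cdot d>4b$. The other cuts keep all of $\cE\cap\cW$. So, on every sample path,
\begin{equation}\label{eq:inv}
\text{every uncovered unit vector of $\cW$ lies in $\cE$.}
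\end{equation}
Thus $\omega^i_t\in[0,1]$. Also $n^i\le L$, so an entry created at a stage with parameter $\delta$ has $\rho\ge\delta$.

The role of a slot is fixed before its channels, estimates and arrivals are seen. We may therefore regard each test and each entry as drawing on its own i.i.d.\ sequence. In particular, the regret bound applies to the learner of a test, even if the test is interrupted or never finishes. Put $\bar Z^i=\sum_t\omega^i_t(\mu(a_t)-\lambda)$. Given the test that created an entry, the vectors $y$ at its plays are i.i.d.\ with mean $\bar y=\bar Z^i/n^i$. In every slot $\|y\|\le2$, and the conditional mean square distance of $y$ from its conditional mean is at most $2$.

\begin{lemma}\label{lem:run}
Given any history before it, a run with $\vartheta<\eps/(6\kappa)$ is abandoned with probability at most $1/16$.
\end{lemma}

\begin{proof}
Call a test \emph{good} if the following hold.
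\begin{itemize}
\item[(a)] $\sum_t(h(x)-x\cdot\mu(a_t))\le b$, the sum being over the slots of the test.
\item[(b)] $\|Z^i-\bar Z^i\|\le b$ for all $i$, throughout the test.
\item[(c)] If the test creates an entry, then for every $n$ the sum of $y-\bar y$ over its first $n$ plays has norm at most $\delta n+b$.
\end{itemize}
By Markov's inequality and \eqref{eq:facts}, (a) fails with probability at most $2p_k$. The weights $\omega^i_t$ are predictable, so by Doob's inequality (b) fails with probability at most $2(N+1)L/b^2\le2(N+1)p_k^2$.

For (c) we use Chow's inequality (\cite{Chow}): if $X_n$ is a nonnegative submartingale with $X_0=0$, and $c_n>0$ is nondecreasing, then $\Pr(\exists n:X_n\ge c_n)\le\sum_nE[X_n-X_{n-1}]/c_n$. Applied to the squared norm of the sum in (c), it bounds the failure probability by $\sum_{n\ge1}2(\delta n+b)^{-2}\le2/(\delta b)\le2p_k^2$.

So a test at stage $k$ is bad with conditional probability at most $3p_k$. Some test of the run is bad with probability at most $3n_0\sum_kp_k\le5n_0p=1/16$. Suppose now that all tests are good. We exclude the four ways of abandoning the run.

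Let $\ell$ be the indicator vector of $\{i:\lambda_i>0\}$, and let $\varphi(w)=h(w)-w\cdot\lambda$. This function is convex and positively homogeneous. It is at most $1$ on $\cW$, and the slack gives
\begin{equation}\label{eq:phi}
\varphi(w)\ge\eps\,\ell\cdot w\ge0\qquad(w\ge0).
\end{equation}

\emph{Case (T1) does not occur.} The terms in (a) are nonnegative and $\omega^i_t\in[0,1]$. Hence $x\cdot\bar Z^i\ge n^i\varphi(x)-b\ge-b$, and (b) gives $x\cdot Z^i\ge-2b$.

\emph{No audit fails.} By (b), $\|\bar y-m\|\le\rho$. By (c), the audited sum has norm at most $\rho n+\delta n+b\le2\rho n+b$.

\emph{No stage needs more than $n_0$ probes.} Let $\cK_\delta=\{w\in\cW:\varphi(w)\le\delta\}$, a convex set of positive volume. For $z\in\cK_\delta$ we have $z\cdot Z^i\le n^i\varphi(z)+b\le2b$, so the cuts of the stage keep $z$. The sets $\cK_\delta$ shrink from stage to stage, so $\cK_\delta\subseteq\cE$ throughout the stage with parameter $\delta$.

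An accepted probe satisfies $L\varphi(x)\le x\cdot\bar Z^0+b\le x\cdot Z^0+2b\le6b$. So when the stage ends, the core of $\cE$ lies in $\cK_{6\delta}$. By homogeneity, $\cK_{48\delta}\subseteq48\cK_\delta$. Therefore each stage after the first starts with
\[
\vol(\cE)\le\kappa^N\vol(\cK_{48\delta})\le(48\kappa)^N\vol(\cK_\delta).
\]
The first stage has $\cK_\delta=\cW$ and $\vol(\cE)=2^N\vol(\cW)$, so the final bound holds there too. By Lemma~\ref{lem:cut}, a stage makes at most $24N^2\ln(48\kappa)$ cuts. It examines at most $2N$ probes per ellipsoid, hence at most $n_0$ in all.

\emph{After the last stage, every queue direction is covered.} By \eqref{eq:phi}, $0\le\ell\cdot z\le6\vartheta/\eps$ on the core. So for $z\in\cE$,
\[
\ell\cdot z\le\ell\cdot c+\|F^\top\ell\|\le\kappa\big(\ell\cdot c+\kappa^{-1}\|F^\top\ell\|\big)\le6\kappa\vartheta/\eps<1 .
\]
Queues with $\lambda_i=0$ stay empty, so $\ell\cdot u[t]=\|u[t]\|_1\ge1$. Thus $u[t]\notin\cE$, and $u[t]$ is covered by \eqref{eq:inv}.
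\end{proof}

\noindent\textbf{(Proof of Proposition \ref{prop:ach})}

\begin{proof}
\emph{Step 1: the runs.} Let $\vartheta^*$ be the largest power of two strictly below $\eps/(6\kappa)$. Then $\vartheta^*\ge\eps/(12\kappa)$, and $\Phi(\vartheta^*)<\infty$ once $\Gamma\ge12\kappa/p$. Number the scheduled runs so that run $0$ is the first with precision $\vartheta^*$; earlier runs have negative numbers. Let $\vartheta_j$ be the precision of run $j$, and let $J$ be the number of the last run that is started. By Lemma~\ref{lem:run} and the schedule of precisions, for $j\ge0$,
\begin{equation}\label{eq:J}
\Pr(J\ge j)\le16^{-j},\qquad \vartheta_j\ge2^{-j}\vartheta^*,\qquad \Phi(\vartheta_j)\le2^j\Phi(\vartheta^*).
\end{equation}
Since $\lceil\log_2s\rceil\le s$ for $s>1$, the sum of $\Phi(\vartheta_j)$ over the runs of precision $\vartheta$ is at most $\Phi(\vartheta/2)$. Hence
\[
\sum_{j<0}\Phi(\vartheta_j)\le\sum_{l\ge0}\Phi(2^l\vartheta^*)\le\sum_{n\ge0}(n+1)^3G_+(2^np\vartheta^*)\le52\,\sm G(p\vartheta^*).
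\]
Together with \eqref{eq:J}, this gives
\begin{equation}\label{eq:sum}
E\sum_{j\le J}\Phi(\vartheta_j)\le\Gamma\,\sm G(\eps/\Gamma),\qquad
E\sum_{j\le J}\frac{\Phi(\vartheta_j)}{\vartheta_j}\le\frac{\Gamma\,\sm G(\eps/\Gamma)}{\eps}.
\end{equation}
A test of run $j$ has at most $b/\vartheta_j$ slots. So \eqref{eq:facts} and \eqref{eq:sum} give the bound on the number of learning slots.

\emph{Step 2: decomposition of the drift.} In a slot with $Q[t]\ne0$, let $\delta[t]$ be the parameter $\delta$ of the open test if the slot is a learning slot. Otherwise let it be that of the test that created the entry played. Define
\[
(\zeta[t],D[t])=
\begin{cases}
\big(0,\ \delta[t]-u[t]\cdot y[t]\big)&\text{in a learning slot},\\
\big(-u[t]\cdot(y[t]-\bar y),\ \chi\,\one(\chi>3\rho)\big)&\text{when an entry is played},
\end{cases}
\]
where $\chi=\|\bar y-m\|$ is the error of the entry. Set both to zero when $Q[t]=0$. The $\zeta[t]$ are martingale differences bounded by $4$. A covering entry has $u[t]\cdot\bar y>4\rho-\chi$ and $\rho\ge\delta[t]$. So whenever $Q[t]\ne0$,
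\begin{equation}\label{eq:drift}
-u[t]\cdot y[t]\le-\delta[t]+\zeta[t]+D[t].
\end{equation}

We bound the sums of $D$. Over any initial segment of a test,
\[
\sum_tu[t]\cdot y[t]=x\cdot Z^0+(c-x)\cdot Z^0+\sum_{i=1}^N(Fe_i)\cdot(2Z^i-Z^0).
\]
Before the closing slot, neither (T1) nor (T2) applies. The right side then has absolute value at most $4b+6b+18Nb/\theta\le82N^2b$. The closing slot adds at most $2\le b$. As $\delta L=b$, the slots of one test contribute at most $167N^2b$ to the sum of $D$ over any time interval.

Now take an entry with $\chi>3\rho$, and let $v=(\bar y-m)/\chi$. At its plays, the variables $v\cdot(y-m)-2\rho$ are i.i.d., at most $4$, and of mean at least $\chi/3$. The audit fails no later than when their sum first exceeds $b$. By Wald's identity, $\chi$ times the conditional expected number of plays is at most $3(b+4)\le5b$.

Let $\Delta$ be the sum of $167N^2b$ over all tests, plus the sum of $D[t]$ over all plays of entries. The sum of $D$ over any time interval is at most $\Delta$. Each test creates at most one entry, so \eqref{eq:facts} and \eqref{eq:sum} give
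\begin{equation}\label{eq:Delta}
E\Delta\le\Gamma\,\sm G(\eps/\Gamma).
\end{equation}
Moreover, almost surely $D[t]\ne0$ in only finitely many slots.

\emph{Step 3: the backlog.} The queue recursion gives $\|Q[t+1]\|^2\le\|Q[t]\|^2-2Q[t]\cdot y[t]+2$. Hence, for $Q[t]\ne0$,
\begin{equation}\label{eq:norm}
\|Q[t+1]\|\le\|Q[t]\|-u[t]\cdot y[t]+1/\|Q[t]\| .
\end{equation}
For $\beta>0$ define
\[
X_t(\beta)=\max_{1\le s\le t}\sum_{\tau=s}^{t-1}\big(\zeta[\tau]-\beta/4\big),\qquad
Y_t(\beta)=\max_{1\le s\le t}\sum_{\tau=s}^{t-1}\big(D[\tau]-\beta/4\big).
\]
Put $\beta^*=2^{-\max(J,0)}\vartheta^*$. Every $\delta[\tau]$ is at least $\beta^*$. Sum \eqref{eq:drift} and \eqref{eq:norm} over the slots after the last time up to $t$ at which $\|Q\|\le2/\beta^*$. This gives, on every path,
\begin{equation}\label{eq:path}
\|Q[t]\|\le2/\beta^*+1+X_t(\beta^*)+Y_t(\beta^*).
\end{equation}

Fix a deterministic $\beta$. If $X_t(\beta)>z$, then for some $k\ge0$ the sum of $\zeta$ exceeds $2^{k-1}z$ over an interval that ends at $t-1$ and has length at most $2^{k+2}z/\beta$. Apply the maximal Azuma--Hoeffding inequality from the start of that window. We obtain
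\[
\Pr(X_t(\beta)>z)\le\sum_{k\ge0}2\exp(-2^{k-11}\beta z),
\]
so $EX_t(\beta)^2=O(\beta^{-2})$ uniformly in $t$. By the Cauchy--Schwarz inequality and \eqref{eq:J},
\[
E\big[2/\beta^*+1+X_t(\beta^*)\big]\le\sum_{j\ge0}4^{-j}\,O(2^j/\vartheta^*)\le\Gamma/\eps .
\]
Finally, $0\le Y_t(\beta^*)\le\Delta$. Since $\|Q\|_1\le\sqrt N\|Q\|$, \eqref{eq:Delta} and \eqref{eq:path} give the bound for all $t$. Almost surely $Y_t(\beta^*)=0$ for all large $t$, so $EY_t(\beta^*)\to0$ by dominated convergence. This gives the limiting bound.
\end{proof}

\section{Proof of Proposition \ref{prop:conv}}

Regret scales with the weight, so fix $w\ge0$ with $\|w\|=1$. Write $h=h(w)\in[0,1]$ and $\cY=\{x\in\mathbb R^N:x\le\nu\text{ for some }\nu\in\Lambda\}$. The set $\cY$ is closed and convex. All procedures below are defined without reference to $P$.

A \emph{trial} at a point $x$ has parameters $(\delta,\eta,L)$ with $\eta\le1$, $2\sqrt N\eta\le\delta$ and $\eta L\ge100B_+(\eta)$. If $\|x^+\|>1$, it is aborted at once. Otherwise it proceeds as follows.
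\begin{itemize}
\item Let $\lambda$ be $(x-\eta\one)^+$ with each coordinate rounded down to a multiple of $\eta$. By \eqref{eq:B}, there is a policy for the constant arrivals $\lambda$ whose time-averaged expected backlog is at most $B_+(\eta)$ whenever $\lambda$ has slack $\eta$.
\item Draw $n$ uniformly from $\{L+1,\dots,2L\}$. Let that policy control the channel for $n$ slots, with simulated queues that start empty.
\item Abort as soon as the running sum of $w\cdot(x-S[t])$ exceeds $80\delta L$.
\item Accept $x$ if the trial is not aborted and $\sum_{t\le n}S[t]\ge n(x-3\eta\one)$.
\end{itemize}

\begin{lemma}\label{lem:trial}
(a) The sum of $w\cdot(x-S[t])$ over any initial segment of a trial is at most $81\delta L$.

(b) If $x\in\cY$ and $h-w\cdot x\le\delta$, the trial is aborted with probability at most $1/16$ and accepts with probability at least $9/10$.

(c) If $x-4\eta\one\notin\cY$, the trial accepts with probability at most $1/100$.
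\end{lemma}

\begin{proof}
Each term in (a) is at most $1\le\delta L$, which proves (a). For the rest, let the simulation continue after an abort, and note that $\eta^2L\ge100$.

In (b), $\|x^+\|\le1$, the vector $\lambda$ has slack $\eta$, and $\lambda\ge x-2\eta\one$. We have $\sum_{t\le n}S[t]\ge n\lambda-Q[n+1]$. Averaging over $n$ gives $E\|Q[n+1]\|_1\le3B_+(\eta)$. Hence
\[
E\sum_{t\le n}\big(h-w\cdot\mu(a_t)\big)\le2L(\delta+2\sqrt N\eta)+3B_+(\eta)\le4.1\,\delta L .
\]
The terms on the left are nonnegative, and $w\cdot x\le h$. So the running sum in the abort rule never exceeds this regret plus the maximum of the martingale $\sum_t w\cdot(\mu(a_t)-S[t])$. That maximum has mean at most $2\sqrt{2L}\le0.2\,\delta L$. Markov's inequality bounds the abort probability by $5/80$. The final check fails only if $\|Q[n+1]\|_1>\eta L$, which has probability at most $3/100$.

In (c), the average of the vectors $\mu(a_t)$ lies in $\Lambda$. Acceptance therefore forces $\|\sum_{t\le n}(S[t]-\mu(a_t))\|>\eta n$. By Chebyshev's inequality, this has probability at most $1/(\eta^2L)$.
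\end{proof}

The next lemma is a form of the known reduction from separation to membership. The use of finite differences at random points is from \cite{LSV}. Put $\bar\kappa=3\kappa$.

\begin{lemma}\label{lem:mem}
There is $\sigma\in[1/\Gamma,1]$ with the following property. Let $\cK$ be closed and convex with $\cU\subseteq\cK\subseteq\bar\kappa\,\cU$. Suppose an oracle answers yes on $\cK$ and no outside $(1+\sigma)\cK$. For $q\le1/2$, at most $\Gamma\ln(1/q)$ queries suffice to find, with probability at least $1-q$, an ellipsoid that contains $\cK$ and whose core lies in $\cK$.
\end{lemma}

\begin{proof}
Set $\alpha=\theta/(6\bar\kappa^2)$, $a=\alpha/\sqrt N$, $s=\alpha a/\sqrt N$, $\tau=\alpha s/(8\sqrt N)$ and $\sigma=\tau/(\bar\kappa+1)$.

The gauge $g(\xi)=\inf\{t>0:\xi/t\in\cK\}$ is convex and $1$-Lipschitz, and lies between $\|\xi\|/\bar\kappa$ and $\|\xi\|$. For $\xi\ne0$, query $\xi/t$ for $t=(1+\sigma)^l\|\xi\|/\bar\kappa$, $l=0,1,\dots$, until the answer is yes or $t\ge\|\xi\|$. The final $t$ is within a factor $1+\sigma$ of $g(\xi)$. So $\Gamma$ queries evaluate $g$ to within $\tau$ at any point of norm at most $\bar\kappa+1$.

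Run a rounding loop from $\cE=\bar\kappa\,\cU$. At a probe with $\|x\|>\bar\kappa$, cut with $d=x$, which keeps $\cK$. Otherwise evaluate $g(x)$. If the result is at most $1-\alpha$, accept $x$, which then lies in $\cK$.

In the remaining case $g(x)\ge1-2\alpha$. Let $\tilde g(\xi)=Eg(\xi+U)$ with $U$ uniform on $[-a,a]^N$. This function is convex, and $g\le\tilde g\le g+\alpha$. Its partial derivatives are averages of difference quotients of $g$ with step $2a$, so they are $(1/a)$-Lipschitz. Let $d_0=\nabla\tilde g(x)$. Convexity gives
\[
d_0\cdot(\xi-x)\le3\alpha\quad(\xi\in\cK),\qquad d_0\cdot x\ge\tilde g(x)-\tilde g(0)\ge1-3\alpha .
\]
Estimate $\tilde g$ to within $2\tau$ at $x$ and at each $x+se_i$ by sampling $U$. The forward difference quotients form a vector $d$ with $\|d-d_0\|\le\sqrt N\,(s/(2a)+4\tau/s)=\alpha$. Hence $\|d\|\ge1/(2\bar\kappa)$, and for $\xi\in\cK$,
\[
d\cdot(\xi-x)\le3\alpha+2\bar\kappa\alpha\le\frac{\theta}{2\bar\kappa}\le\theta\|d\|\le\theta\|F^\top d\| .
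\]
The last step uses $\cU\subseteq\cK\subseteq\cE=c+F\cU$. So cutting with $d$ keeps $\cK$.

By Lemma~\ref{lem:cut}, there are at most $24N^2\ln\bar\kappa$ cuts while all estimates are accurate. We stop the loop if this number is exceeded or if $d=0$. By Hoeffding's inequality and a union bound, $\Gamma\ln(1/q)$ samples make all estimates accurate with probability at least $1-q$.
\end{proof}

Define the caps $\cK(v)=\{x\in\cY:x\ge-\one,\ w\cdot x\ge v\}$. A \emph{state} is a triple $(v,z,F)$ with $-w\cdot\one\le v\le w\cdot z$ and $F$ invertible. It is \emph{$\delta$-good} if
\[
h-v\le\delta\qquad\text{and}\qquad z+F\cU\subseteq\cK(v)\subseteq z+\bar\kappa F\cU .
\]
Put $\Gamma_1=32N\bar\kappa^2/\sigma$.

\begin{lemma}\label{lem:half}
Let $\eta=\delta/\Gamma_1\le1$, $\eta L\ge100B_+(\eta)$ and $q\le1/2$. There is a procedure that takes a state $(v,z,F)$, makes at most $\Gamma\ln(1/q)$ trials with parameters $(\delta,\eta,L)$ at points with $w\cdot x\ge v$, and returns a state with $v'\ge v$. If the input is $\delta$-good, the output is $(\delta/2)$-good with probability at least $1-q$.
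\end{lemma}

\begin{proof}
For a good state, the values of $w\cdot x$ on $\cK(v)$ fill the interval $[v,h]$. Hence
\begin{equation}\label{eq:width}
2\|F^\top w\|\le h-v\le2\bar\kappa\|F^\top w\| .
\end{equation}
The procedure repeats the following step while $\|F^\top w\|>\delta/(4\bar\kappa)$. Once this condition fails, \eqref{eq:width} gives $h-v\le\delta/2$.

Consider a step from a $\delta$-good state. By \eqref{eq:width}, $h-v\ge\delta/(2\bar\kappa)$. Let $\nu\in\Lambda$ maximize $w\cdot\nu$. The cap contains the cube $\nu-[0,s_0]^N$ with $s_0=(h-v)/(2\sqrt N)\le1$. Comparing widths in every direction gives $(s_0/2)\,\cU\subseteq\bar\kappa F\cU$. By the choice of $\Gamma_1$, it follows that $4\eta\one\in\sigma F\cU$.

Answer a membership query at $x$ by no if $x\ge-\one$ or $w\cdot x\ge v$ fails. Otherwise answer by a majority of repeated trials. By Lemma~\ref{lem:trial}, except with probability exponentially small in the number of repetitions, the answer is yes if $x\in\cK(v)$, and a yes implies $x-4\eta\one\in\cY$. Since $F\cU\subseteq\cY-z$, the latter gives $x-z\in(1+\sigma)(\cY-z)$. Both $x$ and $z$ satisfy the two explicit constraints, so $x-z\in(1+\sigma)(\cK(v)-z)$.

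Thus Lemma~\ref{lem:mem} applies in the coordinates $F^{-1}(x-z)$. It yields $c$ and $H$ with
\[
c+\kappa^{-1}H\cU\subseteq\cK(v)\subseteq c+H\cU .
\]
The new state is
\[
v'=w\cdot c,\qquad F'=\frac{H}{2\kappa},\qquad z'=c+F'\frac{H^\top w}{\|H^\top w\|}.
\]
The ellipsoid $z'+F'\cU$ lies in $c+\kappa^{-1}H\cU$ and in $\{x:w\cdot x\ge v'\}$, hence in $\cK(v')$. Also $\cK(v')\subseteq z'+(2\kappa+1)F'\cU$. Finally, $v'-v\ge\|H^\top w\|/\kappa\ge(h-v')/\kappa$. So the new state is $\delta$-good, and $h-v$ has been divided by at least $1+1/\kappa$.

At most $\lceil2\kappa\ln(2\bar\kappa)\rceil$ steps are therefore needed. On every input we stop after this many steps, and we discard the result of any step that would decrease $v$. A union bound over steps and queries gives failure probability at most $q$, if each step has failure probability $q/\Gamma$.

It remains to count trials. Lemma~\ref{lem:mem} makes $\Gamma\ln(1/q)$ queries, and answering each with error probability $q/(\Gamma\ln(1/q))$ would cost a second factor $\ln(1/q)$. To avoid it, use such reliable answers only for the at most $\Gamma$ evaluations of $g$ at probes. Compute each estimate of $\tilde g$ to within $2\tau$ with success probability $9/10$, which takes $\Gamma$ trials, and use the median of $O(\ln(\Gamma/q))$ independent repetitions. The total is $\Gamma\ln(1/q)$.
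\end{proof}

\noindent\textbf{(Proof of Proposition \ref{prop:conv})}

\begin{proof}
Fix $T$ and $\eps\le1$ with $B(\eps/\Gamma_1)<\infty$. Let $\bar m$ be the least integer with $2^{\bar m}\eps\ge2\sqrt N$. Put
\[
\delta_m=2^m\eps,\qquad \eta_m=\delta_m/\Gamma_1,\qquad L_m=\lceil100B_+(\eta_m)/\eta_m\rceil .
\]
For $m\le\bar m$ we have $\eta_m\le1$ and $\delta_mL_m\le101\,\Gamma_1B_+(\eta_m)$. State number $\bar m$ is $(-w\cdot\one,-\one/2,I/2)$. Its cap lies between $[-1,0]^N$ and $[-1,1]^N$, so it is $\delta_{\bar m}$-good. The learner has two phases.

\emph{Search.} For $m=\bar m,\dots,1$, obtain state $m-1$ from state $m$ by Lemma~\ref{lem:half}, with parameters $(\delta_m,\eta_m,L_m)$ and $q=16^{-m}$. Let $z_m$ be the center of state $m$.

\emph{Service.} For $m=0,1,\dots,\bar m$, run a trial at $z_m$ with parameters $(\delta_m,\eta_m,L_m+T)$. Move to the next $m$ only if the trial is aborted. If all are aborted, idle.

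The learner uses the first $T$ slots of this process. We analyze the process without truncation. Let $m_1$ be the least $m$ such that every state $m'\ge m$ is $\delta_{m'}$-good. Then $\Pr(m_1\ge m)\le2\cdot16^{-m}$ for $m\ge1$. Let $m_2$ be the larger of $m_1$ and the last index reached in the service phase, where idling counts as $\bar m+1$. By Lemma~\ref{lem:trial}(b), given the search, $m_2\ge m_1+l$ has probability at most $16^{-l}$. Hence $E2^{m_2}\le2$.

In a slot of a trial at $x$, write
\[
h-w\cdot S[t]=(h-w\cdot x)+w\cdot(x-S[t]).
\]
In a search trial from a state $m\ge m_1$, the first term is at most $\delta_m$, and the trial has at most $2L_m$ slots. In all other trials the first term is at most $\delta_{m_2}$, because the thresholds $v$ never decrease during the search. A slot of the final idling also loses at most $\delta_{m_2}$. The second terms are bounded by Lemma~\ref{lem:trial}(a). So, on every path,
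\[
\sum_{t\le T}(h-w\cdot S[t])\le\delta_{m_2}T+81\sum_{m\le m_2}\delta_mT+\Gamma\sum_{m=0}^{\bar m}(m+1)\delta_mL_m .
\]
Taking expectations gives $\Reg(T)\le326\,\eps T+\Gamma\,\sm B(\eps/\Gamma_1)$. This holds for every $T$, so $G(326\,\eps)\le\Gamma\,\sm B(\eps/\Gamma_1)$.
\end{proof}

\section{Proof of Corollary \ref{cor:dual}}

\begin{proof}
Let $g$ be $B$ or $G$. It is nonincreasing and vanishes on $[1,\infty)$. So $\sm g(\eps)\le\log_2^4(2/\eps)\,g_+(\eps)$ for $\eps\le1$. Propositions~\ref{prop:ach} and~\ref{prop:conv} now give (i). Part (ii) follows, since $G$ is finite everywhere exactly when $\Reg(T)=o(T)$.

For (iii), the two propositions say that $B_+\preceq\sm G$ and $G_+\preceq\sm B$. By symmetry it suffices to pass from $G$ to $B$. Regularity gives $f(s\eps)\le f(\eps)/s$ for $s\ge1$. Hence $G_+\preceq f$ implies $\sm G\preceq f$, and so $B_+\preceq f$.

Suppose that also $f\preceq G_+$. Then for some $c\ge1$ and all $\eps$,
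\[
f(c\eps)\le c\,\sm B(\eps),\qquad B(c\eps)\le cf(\eps).
\]
For $2^k\ge c^2$, we get $B(2^k\eps)\le cf(2^k\eps/c)\le c^32^{-k}f(c\eps)$. Choose $k_0=O(\log 2c)$ with $2^{k_0}\ge c^2$ and $c^4\sum_{k\ge k_0}(k+1)^32^{-k}\le1/2$. Then
\[
f(c\eps)\le c\big(1/\eps+k_0^4B(\eps)\big)+f(c\eps)/2 ,
\]
so $f\preceq B_+$. All constants are polynomial in $N$ and in the constants of the hypothesis.
\end{proof}

\section{Proof of Proposition \ref{prop:marg}}

\begin{proof}
We show that $c_1V(T)\le\Reg(T)\le c_2NV(T)$ for absolute constants $c_1,c_2>0$. For a pair $(i,\hat c)$, write $n=\pi_i(\hat c)T$ for its expected number of occurrences. The goodput of rate $r$ at this pair is $g=r\Pr(C_i\ge r\mid\widehat C_i=\hat c)$.

\emph{(Upper bound)} We use the MOSS index of \cite{AB}. Pairs with $n\le2$ are never served, which costs at most $n\le2\psi(n)$ each. For every other pair, keep $k=\min\{K,\lceil n^{1/3}\rceil\}$ rates: the largest element of $\cS$ not exceeding $j/k$, for $j=1,\dots,k$. If $k<K$, this lowers the best goodput by at most $2/k$, at a total cost of at most $2n/k\le2\psi(n)$.

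Put $u=\sqrt{k/n}<1$. A kept rate has index $1$ before its first use at the pair. After $s$ uses with average service $\hat g_s$, its index is
\[
I_s=\hat g_s+\sqrt{(4/s)\ln^+(1/(su^2))}.
\]
The learner chooses, among the current pairs and their kept rates, the one that maximizes $w_i$ times the index. Lemma 9.3 of \cite{LS} states that, for independent $1$-subgaussian samples of mean $g$ and any $z>0$,
\[
\Pr(\exists s\ge1:I_s\le g-z)\le15u^2/z^2 .
\]

Relative to the kept rates, the loss in a slot is at most the underestimate of the best choice plus the overestimate of the actual choice. Generate the samples for each pair and rate in advance, independently of the sequence of estimates. For the best kept rate of a pair, $E\sup_s(g-I_s)^+=O(u)$. So underestimates cost $O(nu)$ for that pair. Overestimates cost at most $nu$, plus the following amount for each of its $k$ rates:
\[
1+\sum_{s\ge1}\sqrt{(4/s)\ln^+(1/(su^2))}+\sum_{s\ge1}E(\hat g_s-g-u)^+=O(1/u).
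\]
Here Hoeffding's inequality bounds the last sum by $\int_u^\infty\sum_{s\ge1}e^{-2sz^2}dz\le1/(2u)$. The pair thus costs $O(\sqrt{kn})=O(\psi(n))$. Summing over pairs gives the upper bound.

\emph{(Lower bound)} Let user $i$ attain the maximum in $V(T)$. Suppose first that $K\ge2$. Take $w=e_i$ and fix the laws of the other users. We perturb a law with equal goodputs, in the manner of \cite{KL}. For an estimate $\hat c$ with $n>0$, put
\[
k=\min\{\lfloor K/2\rfloor,\lceil n^{1/3}\rceil\},\qquad \varrho=\tfrac1{16}\min\{1/k,\sqrt{k/n}\}.
\]
Choose $r_0<\dots<r_k$ in $\cS\cap[1/2,1]$ with gaps at least $1/(4k)$, and put $r_{-1}=0$. The base law of $C_i$ given $\hat c$ is supported on these points and has $\Pr(C_i\ge r_j)=1/(4r_j)$ for $j\ge0$. Alternative $j\in\{0,\dots,k\}$ moves mass $\varrho$ from $r_{j-1}$ to $r_j$. This is possible because the mass at $r_{j-1}$ is at least $1/(16k)$.

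Under alternative $j$, every decision at $\hat c$ loses at least $\varrho/2$ unless it serves user $i$ at a rate in $(r_{j-1},r_j]$. Only those transmissions distinguish the alternative from the base law, and each contributes at most $6\varrho^2$ to the relative entropy.

Draw the alternatives uniformly and independently for all estimates, and condition on those of the estimates other than $\hat c$. Let $t_j$ be the expected number of transmissions to user $i$ at $\hat c$ with rate in $(r_{j-1},r_j]$, under the base law. Then $\sum_jt_j\le n$. By Pinsker's inequality, in any slot the probability of a correct decision given $\widehat C_i=\hat c$, averaged over $j$, is at most
\[
\frac1{k+1}+\frac1{k+1}\sum_j\sqrt{3\varrho^2t_j}\le\frac12+\frac{\sqrt3}{16}<\frac34 .
\]
So $\hat c$ contributes at least $n\varrho/8=\Omega(\psi(n))$ to the regret. Summing over $\hat c$ gives the lower bound.

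If $K=1$ and $N\ge2$, take $w=(e_i+e_{i'})/\sqrt2$ for another user $i'$, whose channel is ON with probability $1/2$ regardless of its estimate. Given $\hat c$, let user $i$ be ON with probability $1/2\pm\varrho$, where $\varrho=\min\{1,n^{-1/2}\}/16$. Each alternative is within relative entropy $6\varrho^2n$ of the base value $1/2$. As before, the decision is wrong with average probability at least $1/4$, and a wrong decision loses at least $\varrho/\sqrt2$. The same lower bound follows.

\emph{(Conclusion)} Let $f(\eps)=1/\eps+\sup_T\{V(T)-\eps T\}$. Dominated convergence gives $V(T)=o(T)$, so $f$ is finite. Since $V(s^2T)\ge sV(T)$ for $s\ge1$, we have $f(\eps/s)\ge sf(\eps)$, so $f$ is regular. Restricting $T$ to integers changes the supremum by at most $1$, and not at all for $\eps\ge1$. Hence $G_+\asymp f$. Corollary~\ref{cor:dual}(iii) gives $B_+\asymp f$, and $\sm G\preceq f$ gives the claim about $\Pi$.
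\end{proof}

\noindent\textbf{(Proof of \eqref{eq:renyi})}

\begin{proof}
For $K=\infty$, $\psi(n)=\min\{n,n^\alpha\}$ with $\alpha=2/3$. For finite $K$, the same holds within a factor $\sqrt K$ with $\alpha=1/2$. Define $V$ with this function and put $\beta=\alpha/(1-\alpha)$. It suffices to show that
\[
\tfrac12M_\alpha(2\eps)(2\eps)^{-\beta}\le\sup_T\{V(T)-\eps T\}\le M_\alpha(\eps/2)(\eps/2)^{-\beta}.
\]
The upper bound follows from $V(T)\le\eps T/2+M_\alpha(\eps/2)^{1-\alpha}T^\alpha$. For the lower bound, take the user $i$ that attains $M_\alpha(2\eps)$. Let $T=M_\alpha(2\eps)(2\eps)^{-1/(1-\alpha)}$ and $\mathcal A=\{\hat c:\pi_i(\hat c)T\ge1\}$. Either $\pi_i(\mathcal A)<1-2\eps$, or $\sum_{\hat c\in\mathcal A}\pi_i(\hat c)^\alpha\ge M_\alpha(2\eps)^{1-\alpha}$. In both cases $V(T)\ge2\eps T$, so the supremum is at least $\eps T$.
\end{proof}

\end{document}
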